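# Byzantine-Resilient Gradient Computation with Fewer Than Two Encoded Copies of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact gradient computation for generalized linear models on $m$ workers, of which $t$ may be Byzantine and $s$ may straggle. A gradient requires two products with the $n\times d$ data matrix, $Xw$ and $X^Tu$. The scheme of Data, Song and Diggavi stores one encoding of $X$ for each product. It therefore uses at least twice the Singleton minimum of $\frac mq nd$ numbers, where $q=m-2t-s$. Known grid codes keep a single copy, but for $n\approx d$ they lengthen the workers' replies by a factor $\sqrt q$.

We show that almost all of the second copy can be removed, at a price that does not depend on the number of workers. For all positive integers $\alpha,\beta$ and large enough matrices, we give a deterministic scheme in which each worker replies with $\alpha n/q$ and $\beta d/q$ numbers and the total storage is
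$$\Big(1+\frac1{\alpha+\beta-1}\Big)\frac mq\,nd .$$
We prove that this constant is optimal as $q\to\infty$. The lower bound covers all schemes, linear or not, that deliver each product from one reply per worker and are smooth on some open set. For large tall or wide matrices, our scheme halves the storage of Data, Song and Diggavi with no asymptotic loss in any other resource. It extends to coordinate descent and, with a secret key at the master, to a corrupt majority.

## 1 Introduction

In distributed learning, a master updates a model using computations that workers perform on stored data. Some workers may be Byzantine, meaning that they collude and send arbitrary replies. Data, Song and Diggavi [1] showed that encoding the data lets the master recover the exact gradient of any generalized linear model (GLM). For any fixed fraction of corrupt workers below $1/2$, their overhead in storage and in worker computation is constant.

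Their storage overhead has two factors. The first is the redundancy of an error-correcting code, and it is unavoidable. The second is a factor 2, which arises because $X$ is encoded across its rows to compute $Xw$ and again across its columns to compute $X^Tu$. This factor goes back to Lee et al. [2, Remark 4], who point it out as a cost of coded gradient descent. In this paper we determine how much of it is necessary.

### 1.1 Our Contributions

Let $q=m-2t-s$. Suppose that each worker stores $\sigma nd/q$ numbers, and that its two replies have lengths $\alpha n/q$ and $\beta d/q$. Without stragglers, the main theorem of [1] achieves $(\sigma,\alpha,\beta)=(2,1,1)$. We show that for all positive integers $\alpha,\beta$, the optimal trade-off as $q\to\infty$ is
$$\frac1\sigma+\frac1{\alpha+\beta}=1. \tag{1}$$

**Construction (Theorem 1).** We fold the blocks of $X$ into arrays with $\alpha+\beta$ axes, tie the arrays together with one parity check, and encode each array along a different axis. Both products are then computed from the same stored numbers. For $t=m/3$, the storage falls from $6nd$ in [1] to $3(1+1/\beta)nd$, with $\alpha=1$. The minimum needed just to preserve the data is $3nd$.

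**Lower bound (Theorem 2).** No scheme does asymptotically better than (1), even with nonlinear encoding, unlimited downlink communication, and $o(nd)$ storage at the master.

**Extensions.** The same saving holds for coordinate descent, which improves the storage in the second theorem of [1]. It also combines with the verification technique of [4], which replaces $q$ by $m-t-s$.

### 1.2 Paper Organization

Section 2 gives the model and the main results, and Section 3 discusses related work. Section 4 contains the construction and Section 5 the lower bound. The extensions are in Section 6.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. For a string $j$, we write $j_S$ for its restriction to the positions in $S$, and $j_{-r}$ for $j$ with position $r$ deleted. We identify $\mathbb R^{n\times d}$ with $\mathbb R^n\otimes\mathbb R^d$.

As in [1], real arithmetic is exact, and time means the number of arithmetic operations. Constants that depend only on $m$ and $q$ are precomputed. We assume $m\ge2$. All constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

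## 2 Problem Setting and Our Results

### 2.1 Gradient Descent for GLMs

The data points $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$, and the master holds their labels $y_i$. The empirical risk is $f(w)=\sum_i\ell(\langle x_i,w\rangle;y_i)$ for a differentiable loss $\ell$. Each step of proximal gradient descent needs
$$\nabla f(w)=X^Tu,\qquad u_i=\ell'\big((Xw)_i;y_i\big).$$
Following [1], we compute this in two rounds. In the first, the master broadcasts $w$ and recovers $Xw$. It then computes $u$ in $O(n)$ time. In the second, it broadcasts $u$ and recovers $X^Tu$.

### 2.2 Adversary Model

In each round, up to $t$ workers reply arbitrarily and up to $s$ others do not reply. The adversary knows the data and the scheme, and may choose these workers afresh in every round. Honest workers have intact storage. Except in Section 6.2, we set
$$q=m-2t-s\ge1 .$$

### 2.3 Our Approach to Gradient Computation

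Suppose that an array is encoded along one index, and that each worker sums its share against a vector over the other indices. The replies then form codewords. So each product needs an encoding along an index that survives in its output. This is a row index for $Xw$ and a column index for $X^Tu$. We arrange for a row index of one block of $X$ to serve as part of the column index of another.

**An example.** Let $X$ consist of two $q\times q^2$ blocks $X_1,X_2$, one above the other. Write a column index as a pair of digits in $[q]$, and form the arrays
$$A[j_1,j_2,j_3]=X_1[j_1,(j_2,j_3)],\qquad B[j_1,j_2,j_3]=X_2[j_2,(j_1,j_3)],\qquad C=A+B .$$
Encode $A$ along $j_1$, $B$ along $j_2$, and $C$ along $j_3$.

For $Xw$ we use $A$ and $B$, each of which is encoded along its row index. For $X^Tu$ we write $A=C-B$. The two terms are encoded along $j_3$ and $j_2$, which are the column digits of $X_1$. In the same way, $B=C-A$ serves $X_2$. We have stored three arrays instead of four.

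The general result is proved in Section 4.

**Theorem 1 (Gradient Computation).** *Let $\alpha,\beta$ be positive integers and $g=\alpha+\beta$. Suppose that $(g-1)q^\alpha$ divides $n$ and $q^\beta$ divides $d$. There is a deterministic scheme that computes $Xw$ and $X^Tu$ exactly, and hence the gradient, despite $t$ corrupt workers and $s$ stragglers. It has the following guarantees.*

- *The total storage is $\big(1+\frac1{g-1}\big)\frac mq\,nd$, divided equally among the workers.*
- *For each gradient, every worker takes time $O(g\,nd/q)$, and the master takes time $O\big(\frac mq(\alpha n+\beta d)\log^2m\big)$.*
- *For each gradient, every worker sends $(\alpha n+\beta d)/q$ numbers, and the master broadcasts $n+d$ numbers.*
- *The total encoding time is $O\big(nd\cdot\min\{m-q+1,\ \frac mq\log^2m\}\big)$.*

*If moreover $q\ge g^2$, $n\ge g(g-1)q^\alpha$ and $d\ge gq^\beta$, then the worker time can be reduced to $O(nd/q)$. This costs a factor of at most $1+g/q$ in storage, and a one-time computation of $O(g\,nd/q)$ at each worker.*

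Other values of $n$ and $d$ are handled by padding with zeros. The padding is negligible when $n\gg gq^\alpha$ and $d\gg q^\beta$.

**Remark 1 (Comparison with [1]).** Theorem 1 of [1] has a parameter $\epsilon$ that must satisfy $1+\epsilon\ge m/(m-2t-2s)\ge m/q$. It gives

- storage $2(1+\epsilon)nd$;
- worker time $O((1+\epsilon)nd/m)$ and master time $O((1+\epsilon)(n+d)m)$;
- replies of total length $(1+\epsilon)(n+d)/m$;
- encoding time $O(nd(\frac{\epsilon}{1+\epsilon}m+1))$.

Our case $\alpha=\beta=1$ meets or improves each of these bounds. The gains in that case come from standard Reed–Solomon algorithms, and we claim no novelty for them. The new cases are those with $\alpha+\beta\ge3$.

When $X$ is far from square, the longer reply can be placed on the short side, where it costs nothing asymptotically.

**Corollary 1.** *Let $m\to\infty$ with $q/m$ tending to a constant in $(0,1)$. Suppose that the integer $\beta=\beta(m)$ satisfies $1\le\beta\le\log m$, $d\ge m^{\beta+1}$ and $\beta d=o(n)$. Then the gradient can be computed with*

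- *storage $(1+\frac1\beta+o(1))\frac mq nd$;*
- *replies of total length $(1+o(1))(n+d)/q$;*
- *worker time $O(nd/m)$, master time $O((n+d)\log^2m)$, and encoding time $O(nd\log^2m)$.*

*The hidden constants depend only on the limit of $q/m$. The same holds with $n$ and $d$ exchanged.*

If $\beta\to\infty$, the storage is asymptotically at most half that of [1], and none of the other bounds of [1] gets worse.

### 2.4 Our Approach to the Lower Bound

One real number can encode many, so a lower bound needs some regularity assumption. Ours is mild.

**Definition 1.** A *two-product scheme* with parameters $(M,N,a,b)$, where $a,b\ge1$, consists of

- a map $\mathsf{Enc}_0:\mathbb R^{n\times d}\to\mathbb R^M$, giving the master's storage;
- maps $\mathsf{Enc}_i:\mathbb R^{n\times d}\to\mathbb R^N$ for $i\in[m]$, giving the workers' storage;
- replies $R_i(X,w)\in\mathbb R^a$ and $R_i'(X,u)\in\mathbb R^b$, which depend on $X$ only through $\mathsf{Enc}_0(X)$ and $\mathsf{Enc}_i(X)$.

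The scheme is *regular* if all these maps are $C^2$ on some nonempty open set of triples $(X,w,u)$.

A set of workers is *sufficient* if two conditions hold. First, $Xw$ is a function of $w$, $\mathsf{Enc}_0(X)$ and their replies $R_i$. Second, $X^Tu$ is a function of $u$, $\mathsf{Enc}_0(X)$ and their replies $R_i'$.

Maps computed with a bounded number of arithmetic operations and comparisons are smooth on a dense open set, so they give regular schemes. No regularity is asked of the decoder. A reply may depend on the whole query and on the master's storage, so the downlink is unrestricted.

**Theorem 2 (Lower Bound).** *Consider a regular two-product scheme with a sufficient set of $q$ workers. This includes every regular scheme that always delivers both products despite $t$ corrupt workers and $s$ stragglers. Define real numbers $\sigma,\alpha,\beta,\kappa,\eta$ by*
$$N=\frac{\sigma nd}q,\qquad a=\frac{\alpha n}q,\qquad b=\frac{\beta d}q,\qquad \kappa=1-\frac{M+\alpha n+\beta d}{nd},\qquad \eta=\frac{\alpha\beta}q .$$
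*If $\eta\le\kappa$, then*
$$\sigma\ \ge\ \kappa+\frac{(\kappa-\eta)^2}{\alpha+\beta-\kappa+2\eta}. \tag{2}$$

The proof is in Section 5. We first differentiate the scheme to obtain a linear one. We then bound the dimension of its space of syndromes by a potential argument on chains of subspaces.

**Corollary 2.** *Fix positive integers $\alpha,\beta$. Let $q\to\infty$, with $n,d$ as in Theorem 1 and $M=o(nd)$. Consider regular schemes that tolerate $t$ corrupt workers and $s$ stragglers with reply lengths $\alpha n/q$ and $\beta d/q$. Their least possible $\sigma$ tends to $1+\frac1{\alpha+\beta-1}$.*

*Proof.* Theorem 1 gives the upper bound. Since $n,d\ge q$, we have $\kappa\to1$ and $\eta\to0$ in (2). ∎

In particular, the factor 2 of [1] is asymptotically optimal at exactly its own reply lengths.

**Remark 2 (Scope).** Theorem 2 concerns schemes that return both products for arbitrary vectors, with one reply per product. This is how [1] handles every loss function. The theorem does not cover protocols with further interaction, or methods tied to one loss, such as storing $X^TX$ for least squares. The bound (2) also holds for non-integer $\alpha,\beta$, but we do not match it there. We do not know whether the block sizes $q^\alpha$ and $q^\beta$ in Theorem 1 are necessary.

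## 3 Related Work

### 3.1 Gradient Computation

Gradient codes handle arbitrary models by replicating the data. The replication factor is $2t+1$ in Draco [9], and $t+1$ when interaction and local computation at the master are allowed [10]. Data encoding achieves constant redundancy for GLMs [1].

For least squares, Lagrange coded computing [3] needs only one round. The gradient has degree two in the data, so its redundancy is $2m/(q+1)$. Moment encoding [8] is also specific to least squares.

Tang et al. [4] check each reply against a secret key, so that a corrupt worker costs no more than a straggler. This raises $q$, and it is independent of our saving (Section 6.2).

### 3.2 Multiplying by a Matrix and Its Transpose

Dutta et al. [5, 6] ask for a single encoding that serves both products, with neural network training in mind. They cut the matrix into a $q_1\times q_2$ grid and give each worker one coded block. The replies then have lengths $n/q_1$ and $d/q_2$, where necessarily $q_1q_2\le q$. In our notation this means $\alpha\beta\ge q$.

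Coded elastic computing [7] also uses one copy. Its master re-encodes $u$ for a known set of available workers, each of which contributes a vector of length $d$.

| Scheme | Storage, in units of $\frac mq nd$ | Numbers sent per worker |
|---|---|---|
| Two encodings [1, 2] | about 2 | $(n+d)/q$ |
| Lagrange coding, least squares only [3] | about 2 | $d$ |
| Grid codes [5, 6] | at least 1 | at least $2\sqrt{nd/q}$ |
| Theorem 1 | $1+\frac1{\alpha+\beta-1}$ | $(\alpha n+\beta d)/q$ |

We know of no earlier scheme with bounded $\alpha,\beta$ and with $\sigma$ bounded away from 2 as $q$ grows. We also know of no earlier lower bound for this problem beyond the Singleton bound $\sigma\ge1$.

### 3.3 Techniques

Several of our ingredients have precedents.

- One parity check gives every symbol two disjoint recovery sets. This is the simplest of the PIR codes of Fazeli, Vardy and Yaakobi [11].
- Adding differently indexed pieces, so that one sum serves several purposes, is the idea behind coded caching [12] and coded MapReduce [13].
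- Section 4.3 adapts Pan's trilinear aggregation [14].
- Bounding real-number communication through mixed derivatives is due to Abelson [15].
- Tensor products of filtered spaces, used in Section 5, are familiar from the work of Faltings and Wüstholz [16]. We need no result from that theory.

## 4 Our Solution to Gradient Computation

Fix distinct reals $z_1,\dots,z_m$. For $c\in\mathbb R^q$, let $p_c$ be the polynomial of degree less than $q$ with $p_c(z_j)=c_j$ for $j\in[q]$. Define $\psi_i\in\mathbb R^q$ by $\langle\psi_i,c\rangle=p_c(z_i)$. We call $(\langle\psi_i,c\rangle)_{i\in[m]}$ the *codeword* of $c$. This is a systematic Reed–Solomon code.

**Lemma 1 ([17]; [18, Chapters 8, 10, 11]).** *The codeword of $c$ can be computed in time $O(\min\{q(m-q+1),\,m\log^2m\})$. If $s'$ of its entries are erased and $t'$ are altered, with $2t'+s'\le m-q$, then $c$ can be recovered deterministically in time $O(m\log^2m)$.*

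The decoder uses interpolation, a partial Euclidean algorithm and one polynomial division, all of which are valid over any field.

### 4.1 Designing the Encoding

Write $n=(g-1)q^\alpha n'$ and $d=q^\beta d'$. Index the rows and columns of $X$ by
$$(\mu,k,x)\in[n']\times[g-1]\times[q]^\alpha\qquad\text{and}\qquad(\nu,y)\in[d']\times[q]^\beta .$$
For $k\in[g-1]$, define
$$S_k=\begin{cases}[\alpha+1]\setminus\{k\}&\text{if }k\le\alpha+1,\\ [\alpha-1]\cup\{k\}&\text{if }k\ge\alpha+2.\end{cases}$$
These are distinct subsets of $[g]$ of size $\alpha$. Their complements $\bar S_k=[g]\setminus S_k$ have size $\beta$.

Let $\pi_k(x,y)\in[q]^g$ be the string that carries $x$ on the positions $S_k$ and $y$ on the positions $\bar S_k$, each in increasing order. Define arrays $T_1,\dots,T_{g-1}$ on $[n']\times[d']\times[q]^g$ by
$$T_k[\mu,\nu,\pi_k(x,y)]=X[(\mu,k,x),(\nu,y)].$$

**Claim 1.** *In time $O(nd)$ we can compute arrays $Y_1,\dots,Y_g$ of the same shape such that*
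$$T_k=\sum_{r\in S_k}Y_r=-\sum_{r\in\bar S_k}Y_r\qquad\text{for every }k\in[g-1]. \tag{3}$$

*Proof.* We define $Y_1,\dots,Y_{g-1}$ below and set $Y_g=-(Y_1+\dots+Y_{g-1})$. The second equality in (3) is then automatic.

If $\beta=1$, then $\bar S_k=\{k\}$, and we take $Y_k=-T_k$.

If $\beta\ge2$, then $\alpha+1\le g-1$. Let $\Sigma=\frac1\alpha(T_1+\dots+T_{\alpha+1})$, and put $Y_k=\Sigma-T_k$ for $k\le\alpha+1$. These $\alpha+1$ arrays sum to $\Sigma$. Hence $\sum_{r\in S_k}Y_r=\Sigma-Y_k=T_k$ for $k\le\alpha+1$. For $\alpha+2\le k\le g-1$, put $Y_k=T_k-(Y_1+\dots+Y_{\alpha-1})$.

In both cases we perform $O(g)$ operations on arrays of size $nd/(g-1)$. ∎

We encode $Y_r$ along its $r$-th digit. That is, worker $i$ stores the $g$ arrays
$$Y_r^{(i)}[\mu,\nu,j_{-r}]=\sum_{j_r\in[q]}\psi_i[j_r]\,Y_r[\mu,\nu,j],\qquad r\in[g]. \tag{4}$$

### 4.2 Recovering the Two Products

Let $r(k,h)$ be the $h$-th smallest element of $S_k$, and let $\bar r(k,h)$ be the $h$-th smallest element of $\bar S_k$. Define $n\times d$ matrices $P_h$ for $h\in[\alpha]$ and $Q_h$ for $h\in[\beta]$ by
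$$P_h[(\mu,k,x),(\nu,y)]=Y_{r(k,h)}[\mu,\nu,\pi_k(x,y)],$$
$$Q_h[(\mu,k,x),(\nu,y)]=-Y_{\bar r(k,h)}[\mu,\nu,\pi_k(x,y)].$$
By (3),
$$X=P_1+\dots+P_\alpha=Q_1+\dots+Q_\beta. \tag{5}$$

For worker $i$, define an $(\alpha n/q)\times d$ matrix $W_i$ and a $(\beta d/q)\times n$ matrix $W_i'$ by
$$W_i[(h,\mu,k,x_{-h}),(\nu,y)]=\sum_{x_h\in[q]}\psi_i[x_h]\,P_h[(\mu,k,x),(\nu,y)],$$
$$W_i'[(h,\nu,y_{-h}),(\mu,k,x)]=\sum_{y_h\in[q]}\psi_i[y_h]\,Q_h[(\mu,k,x),(\nu,y)].$$

**Claim 2.** *Up to sign, every entry of $W_i$ and of $W_i'$ is a number stored by worker $i$.*

*Proof.* In $\pi_k(x,y)$, the digit $x_h$ occupies position $r=r(k,h)$. So by (4), the displayed entry of $W_i$ equals $Y_r^{(i)}[\mu,\nu,\pi_k(x,y)_{-r}]$. The digit $y_h$ occupies position $\bar r=\bar r(k,h)$. So the displayed entry of $W_i'$ equals $-Y_{\bar r}^{(i)}[\mu,\nu,\pi_k(x,y)_{-\bar r}]$. ∎

Worker $i$ replies with $W_iw$ in the first round and $W_i'u$ in the second. By Claim 2 it can read both matrices in place.

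**Claim 3.** *The master recovers $Xw$ and $X^Tu$ exactly.*

*Proof.* Fix $(h,\mu,k,x_{-h})$, and let $c\in\mathbb R^q$ have entries $c[x_h]=(P_hw)[\mu,k,x]$. The coordinate $(h,\mu,k,x_{-h})$ of $W_iw$ equals $\langle\psi_i,c\rangle$. Across the workers, this coordinate is therefore the codeword of $c$, with at most $t$ errors and $s$ erasures. The master recovers $c$ by Lemma 1.

Doing this for every coordinate gives $P_1w,\dots,P_\alpha w$, whose sum is $Xw$ by (5).

In the second round, the coordinate $(h,\nu,y_{-h})$ of the replies is the codeword of $\big((Q_h^Tu)[\nu,y]\big)_{y_h\in[q]}$. The master recovers every $Q_h^Tu$ and adds them. ∎

### 4.3 Reducing the Computation at the Workers

Computed directly, the two replies use each stored number $g-1$ times. The next lemma merges these uses. For an array $Y[\mu,\nu,j]$ and a position $c$, the *marginal* $\bar Y_c$ is obtained by summing $Y$ over the digit $j_c$.

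**Lemma 2.** *Let $Y$ be an array on $[n']\times[d']\times[q]^I$, where $|I|=g-1$, given together with its $g-1$ marginals. Let $C_k\subseteq I$ be at most $g$ distinct nonempty sets of equal size, and let $v_k[\nu,j_{C_k}]$ be input arrays. Then all the arrays*
$$o_k[\mu,j_{I\setminus C_k}]=\sum_{\nu,\,j_{C_k}}Y[\mu,\nu,j]\,v_k[\nu,j_{C_k}]$$
*can be computed in total time $O\big(q^{g-1}\big[\,n'd'(1+g^2/q)+g(n'+d')\,\big]\big)$.*

*Proof.* First compute
$$v[\nu,j]=\sum_kv_k[\nu,j_{C_k}]\qquad\text{and}\qquad o[\mu,j]=\sum_\nu Y[\mu,\nu,j]\,v[\nu,j].$$
Then, for each $k$, sum $o$ over $j_{C_k}$. These three steps take time $O(gd'q^{g-1})$, $O(n'd'q^{g-1})$ and $O(gn'q^{g-1})$.

The result for $k$ is $o_k$ plus the cross terms
$$\sum_{\nu,\,j_{C_k}}Y[\mu,\nu,j]\,v_{k'}[\nu,j_{C_{k'}}],\qquad k'\ne k .$$
Since the sets are distinct and of equal size, we can pick $c\in C_k\setminus C_{k'}$. The factor $v_{k'}$ does not depend on $j_c$, so the cross term equals
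$$\sum_{\nu,\,j_{C_k\setminus\{c\}}}\bar Y_c[\mu,\nu,j_{-c}]\,v_{k'}[\nu,j_{C_{k'}}].$$
This uses each of the $n'd'q^{g-2}$ entries of $\bar Y_c$ once. There are at most $g^2$ cross terms, and we compute and subtract them all. ∎

### 4.4 Resource Requirement Analysis

We now prove Theorem 1. Correctness is Claim 3. Recall that $nd=(g-1)n'd'q^g$.

**Storage.** By (4), each worker stores $g\,n'd'q^{g-1}=\frac g{g-1}\cdot\frac{nd}q$ numbers.

**Communication.** The master broadcasts $w$ and $u$. The replies have lengths $\alpha n/q$ and $\beta d/q$.

**Encoding.** After applying Claim 1, we compute $g\,n'd'q^{g-1}\le2nd/q$ codewords. Lemma 1 gives the stated time.

**Computation at the master.** The master decodes $(\alpha n+\beta d)/q$ words, each in time $O(m\log^2m)$. It performs $O(\alpha n+\beta d)$ further operations.

**Computation at the workers.** The matrices $W_i$ and $W_i'$ have $g\,nd/q$ entries in total, which gives the first bound.

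For the faster version, worker $i$ also stores the marginals of each $Y_r^{(i)}$. This multiplies its storage by $1+(g-1)/q$, and takes time $O(g\,nd/q)$ once. It then applies Lemma 2 to each $Y_r^{(i)}$, with $I=[g]\setminus\{r\}$, as follows.

- In the first round it uses the sets $C_k=\bar S_k$, for those $k$ with $r\in S_k$, and the inputs $v_k=w$. The outputs are the coordinates of $W_iw$.
- In the second round it uses $C_k=S_k$, for those $k$ with $r\notin S_k$, and the inputs $u[\cdot,k,\cdot]$, with the roles of $\mu$ and $\nu$ exchanged. Each coordinate of $W_i'u$ is minus a sum of outputs, one for each $k$. Every output is used once.

Under the additional hypotheses we have $q\ge g^2$ and $n',d'\ge g$. Each application then takes time $O(n'd'q^{g-1})$, and the $2g$ applications together take $O(nd/q)$. This proves Theorem 1. ∎

*Proof of Corollary 1.* Take $\alpha=1$. Padding adds fewer than $\beta q=o(n)$ rows and fewer than $q^\beta\le d/m$ columns. Since $g=O(\log m)$ and $q=\Theta(m)$, the additional hypotheses of Theorem 1 hold for large $m$, and $g/q\to0$. The marginals take total time $O(nd\log m)$. Finally, $n+\beta d=(1+o(1))(n+d)$. For wide matrices, apply the same scheme to $X^T$. ∎

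## 5 The Lower Bound

We first check the second sentence of Theorem 2, by the usual Singleton argument. Suppose that $X$ and $X'$ give the same master storage, and the same replies to $w$ at some $q$ workers. Split the other workers into groups of sizes $t$, $t$ and $s$. Let the first group reply as for $X$, let the second reply as for $X'$, and let the third be silent. The master can see this transcript under either matrix, so $Xw=X'w$. The same argument applies to $X^Tu$. Hence any $q$ workers are sufficient.

From now on, the sufficient set is $[q]$, and $g=\alpha+\beta$ is a real number.

### 5.1 Reduction to Linear Algebra

**Lemma 3.** *Under the hypotheses of Theorem 2, there is a subspace $K\subseteq\mathbb R^{n\times d}$ of dimension $\kappa nd$ with the following property. For each $i\in[q]$ there are subspaces $A_i\subseteq\mathbb R^n$ and $B_i\subseteq\mathbb R^d$, of dimensions at most $a$ and $b$, and linear maps*
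$$e_i:K\to\mathbb R^N,\qquad\Phi_i:\mathbb R^N\to A_i\otimes\mathbb R^d,\qquad\Psi_i:\mathbb R^N\to\mathbb R^n\otimes B_i,$$
*such that*
$$\Delta=\sum_{i=1}^q\Phi_ie_i\Delta=\sum_{i=1}^q\Psi_ie_i\Delta\qquad\text{for all }\Delta\in K. \tag{6}$$

*Proof.* We use the following consequence of the constant rank theorem. Let $\phi$ and $\chi$ be $C^1$ maps, and suppose that $\chi$ is constant on the fibres of $\phi$. If $D\phi$ has constant rank near a point, then $\ker D\phi\subseteq\ker D\chi$ at that point. Indeed, the fibre through the point is locally a manifold with tangent space $\ker D\phi$.

Consider the Jacobians, with respect to $X$, of the maps
$$(\mathsf{Enc}_0,\mathsf{Enc}_i)\ \text{ for }i\in[q],\qquad(\mathsf{Enc}_0,R_1,\dots,R_q),\qquad(\mathsf{Enc}_0,R_1',\dots,R_q').$$
A continuous matrix function attains its maximum rank on an open set. So we can shrink the open set in Definition 1 to an open box on which all these Jacobians have constant rank. Fix $(X_0,w_0,u_0)$ in the box.

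Let $K_0=\ker D\mathsf{Enc}_0(X_0)$. Let $e_i$ and $J_i(w)$ be the restrictions to $K_0$ of $D\mathsf{Enc}_i(X_0)$ and $D_XR_i(X_0,w)$. The linear map $J(w)=(J_1(w),\dots,J_q(w))$ is $C^1$ in $w$ and has constant rank. For every $w$ near $w_0$ and every $\Delta\in K_0$, the fact above gives
$$e_i\Delta=0\ \Rightarrow\ J_i(w)\Delta=0,\qquad\qquad J(w)\Delta=0\ \Rightarrow\ \Delta w=0. \tag{7}$$

The Moore–Penrose inverse of a $C^1$ matrix function of constant rank is $C^1$ [19]. Hence the linear map $C(w):\mathbb R^{qa}\to\mathbb R^n$ given by $C(w)c=(J(w)^+c)\,w$ is $C^1$ in $w$. Write its blocks as $C_i(w):\mathbb R^a\to\mathbb R^n$.

For $\Delta\in K_0$, the matrix $\Delta-J(w)^+J(w)\Delta$ lies in $\ker J(w)$. So the second implication in (7) gives
$$\Delta w=C(w)J(w)\Delta=\sum_iC_i(w)J_i(w)\Delta .$$
Now suppose that $J(w_0)\Delta=0$, and differentiate at $w_0$ with respect to the $j$-th coordinate of $w$. The terms in which $C_i$ is differentiated vanish. Therefore
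$$\text{column }j\text{ of }\Delta\ =\ \sum_iC_i(w_0)\,\partial_jJ_i(w_0)\,\Delta .$$

Let $A_i$ be the image of $C_i(w_0)$. Consider the matrix whose $j$-th column is $C_i(w_0)\partial_jJ_i(w_0)\Delta$. It lies in $A_i\otimes\mathbb R^d$ and is linear in $\Delta\in K_0$. By the first implication in (7), it vanishes when $e_i\Delta=0$. So it equals $\Phi_ie_i\Delta$ for some linear map $\Phi_i:\mathbb R^N\to A_i\otimes\mathbb R^d$. This proves the first identity in (6) on a subspace of $K_0$ of codimension at most $qa$.

The same argument for $X^Tu$ gives $B_i$, $\Psi_i$ and the second identity, on a subspace of $K_0$ of codimension at most $qb$. The two subspaces meet in dimension at least $nd-M-qa-qb=\kappa nd$. Choose $K$ inside their intersection. ∎

Let $V=V_1\oplus\dots\oplus V_q$, with each $V_i=\mathbb R^N$, so that $\dim V=\sigma nd$. Let $e=(e_1,\dots,e_q):K\to V$. Let $\Phi,\Psi:V\to\mathbb R^{n\times d}$ be the maps that restrict to $\Phi_i,\Psi_i$ on $V_i$.

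By (6), $\Phi e\Delta=\Psi e\Delta=\Delta$. In particular $e$ is injective, so $\sigma\ge\kappa$. Define the *syndrome space*
$$Z=V/e(K),\qquad\dim Z=(\sigma-\kappa)\,nd .$$
Write $[v]$ for the class of $v$, and $Z_i$ for the image of $V_i$ in $Z$. We will use two properties.

- **P.1** The map $\Theta:Z\to\mathbb R^{n\times d}$ given by $\Theta[v]=\Phi v-\Psi v$ is well defined, because $\Phi-\Psi$ vanishes on $e(K)$.
- **P.2** The map $v\mapsto([v],\Phi v)$ is injective on $V$. Indeed, if $[v]=0$, then $v=e\Delta$ with $\Delta=\Phi v$.

### 5.2 Chains of Subspaces

A *chain* in a space $H$ is a sequence of subspaces $H=H^0\supseteq H^1\supseteq\cdots$ that is eventually zero. Its *weight* is $\operatorname{wt}(H^\bullet)=\sum_{l\ge1}\dim H^l$. The *trivial* chain has $H^1=0$.

For a chain and a subspace $U\subseteq H$, there is a basis of $H$ such that $U$ and every $H^l$ are spanned by basis vectors. To build it, work downwards in $l$. Extend the chosen basis of $U\cap H^{l+1}$ to one of $U\cap H^l$. The new vectors are independent modulo $H^{l+1}$, so all the vectors chosen so far can be completed to a basis of $H^l$.

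We call such a basis *adapted*. The *level* of a basis vector is the largest $l$ for which it lies in $H^l$. The weight of the chain is the sum of the levels.

To *insert* $U$ into the chain is to replace $H^l$ by $H^l+(U\cap H^{l-1})$, simultaneously for all $l\ge1$. In an adapted basis, this raises the level of each basis vector in $U$ by one and leaves the other levels unchanged. So the weight grows by $\dim U$.

For a positive integer $L$, define the potential
$$\Pi_L(H^\bullet)=\sum_{l=1}^L(L+1-l)\dim H^l\ \le\ \frac{L(L+1)}2\dim H. \tag{8}$$
Raising one level from $\lambda$ to $\lambda+1$ adds $\max(L-\lambda,0)$ to the potential. This is the number of $l\in[L]$ with $l>\lambda$. Hence inserting $U$ increases $\Pi_L$ by exactly
$$\sum_{l=1}^L\dim\big(U/(U\cap H^l)\big). \tag{9}$$

We maintain three chains: $E^\bullet$ in $\mathbb R^n$, $F^\bullet$ in $\mathbb R^d$, and $Z^\bullet$ in $Z$. The first two define a chain in $\mathbb R^{n\times d}$,
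$$G^l=\sum_{h=0}^lE^h\otimes F^{l-h}.$$

For a given $i$, take a basis adapted to $(E^\bullet,A_i)$ and a basis adapted to $(F^\bullet,B_i)$. Call the set of their tensor products the *$i$-th product basis*. Then $G^l$ is spanned by the products whose two levels sum to at least $l$. The spaces $A_i\otimes\mathbb R^d$ and $\mathbb R^n\otimes B_i$ are also spanned by vectors of this basis. Summing the levels gives
$$\operatorname{wt}(G^\bullet)=d\operatorname{wt}(E^\bullet)+n\operatorname{wt}(F^\bullet). \tag{10}$$

Call the three chains *compatible* if $\Theta(Z^l)\subseteq G^l$ for all $l$. Trivial chains are compatible. A *step with worker $i$* inserts $A_i$, $B_i$ and $Z_i$ into $E^\bullet$, $F^\bullet$ and $Z^\bullet$ respectively.

**Claim 4.** *A step preserves compatibility.*

*Proof.* Mark the new chains with tildes, and let $l\ge1$. We have $\Theta(Z^l)\subseteq G^l\subseteq\tilde G^l$. It remains to consider $z\in Z_i\cap Z^{l-1}$.

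Write $z=[v]$ with $v\in V_i$. By P.1 and compatibility,
$$\Theta z=\Phi_iv-\Psi_iv\ \in\ G^{l-1}\cap\big(A_i\otimes\mathbb R^d+\mathbb R^n\otimes B_i\big).$$
In the $i$-th product basis, this intersection is spanned by the products $\xi\otimes\zeta$ that have total level at least $l-1$ and have $\xi\in A_i$ or $\zeta\in B_i$. The step raises the total level of each such product. Hence $\Theta z\in\tilde G^l$. ∎

**Claim 5.** *For compatible chains and every $l\ge1$,*
$$\sum_{i=1}^q\dim\big(Z_i/(Z_i\cap Z^l)\big)\ \ge\ (\sigma-\eta)\,nd-\dim Z^l-\dim G^l .$$

*Proof.* Let $V_i^l=\{v\in V_i:[v]\in Z^l\}$. Since $V_i/V_i^l\cong Z_i/(Z_i\cap Z^l)$, the left side equals $\sigma nd-\sum_i\dim V_i^l$.

If $v\in V_i^l$, then $\Phi v-\Psi v\in G^l$ by compatibility. Therefore
$$\Phi v\ \in\ (A_i\otimes\mathbb R^d)\cap(G^l+\mathbb R^n\otimes B_i)\ \subseteq\ G^l+A_i\otimes B_i .$$
The last inclusion holds because all the spaces involved are spanned by vectors of the $i$-th product basis.

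By P.2, the space $\bigoplus_iV_i^l$ therefore embeds in $Z^l\oplus\big(G^l+\sum_iA_i\otimes B_i\big)$. So
$$\sum_i\dim V_i^l\le\dim Z^l+\dim G^l+qab,$$
and $qab=\eta\,nd$. ∎

### 5.3 Proof of Theorem 2

Fix $L$ and start from the trivial chains. Repeatedly take a step with a worker that increases $\Pi_L(Z^\bullet)$ the most. A worker may be chosen many times. By Claim 4, the chains remain compatible.

After $p$ steps we have $\operatorname{wt}(Z^\bullet)\le pN$, and $\operatorname{wt}(G^\bullet)\le p(ad+bn)$ by (10). Thus
$$\operatorname{wt}(Z^\bullet)+\operatorname{wt}(G^\bullet)\le\frac pq(\sigma+g)\,nd .$$
Sum Claim 5 over $l\in[L]$ and average over the $q$ workers. By (9), the next step increases the potential by at least
$$\frac{nd}q\Big(L(\sigma-\eta)-\frac pq(\sigma+g)\Big).$$
Add these bounds for $p=0,\dots,p^*-1$, apply (8), and divide by $nd$. For every integer $p^*\ge0$ we obtain
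$$(\sigma-\kappa)\frac{L(L+1)}2\ \ge\ \frac{p^*}qL(\sigma-\eta)-\frac12\Big(\frac{p^*}q\Big)^2(\sigma+g).$$

Since $\sigma\ge\kappa\ge\eta$, we may take $p^*=\lfloor qL(\sigma-\eta)/(\sigma+g)\rfloor$. Dividing by $L^2/2$ and letting $L\to\infty$ gives
$$(\sigma-\kappa)(\sigma+g)\ge(\sigma-\eta)^2 .$$
Expanding, we get $\sigma(g-\kappa+2\eta)\ge\kappa g+\eta^2$. The right side is positive, so $g-\kappa+2\eta>0$. Hence
$$\sigma\ \ge\ \frac{\kappa g+\eta^2}{g-\kappa+2\eta}\ =\ \kappa+\frac{(\kappa-\eta)^2}{g-\kappa+2\eta},$$
which is (2). ∎

## 6 Extensions

### 6.1 Coordinate Descent

Theorem 2 of [1] makes coordinate descent resilient, again with storage $2(1+\epsilon)nd$. It updates the coordinates in blocks of $m/(1+\epsilon)$. Our encoding with $\beta=1$ uses blocks of $q$ coordinates, which is the same size when $s=0$ and $\epsilon$ is as small as possible.

**Theorem 3 (Coordinate Descent).** *Let $\alpha$ be a positive integer. Suppose that $\alpha q^\alpha$ divides $n$ and $q$ divides $d$. With total storage $(1+\frac1\alpha)\frac mq nd$, block coordinate descent can be run exactly despite $t$ corrupt workers and $s$ stragglers. In an iteration that updates $\tau$ of the $d/q$ blocks of coordinates,*

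- *each worker takes time $O(\alpha n\tau)$ and sends $\tau+\alpha n/q$ numbers;*
- *the master takes time $O((\tau+\alpha n/q)\,m\log^2m)$ and broadcasts $n+\tau q$ numbers, together with the block indices.*

*Proof.* Use the encoding of Section 4 with $\beta=1$, so that the blocks are indexed by $\nu$. The construction treats each $\nu$ separately. So for a set $\mathcal U$ of $\tau$ blocks, the stored entries with $\nu\in\mathcal U$ form the encoding of the $n\times\tau q$ submatrix $X_{\mathcal U}$.

The master keeps $w$ and $Xw$, starting from $w=0$ or from one full product. In each iteration it computes $u$, obtains the partial gradient $X_{\mathcal U}^Tu$, and changes $w_{\mathcal U}$ by the resulting step $\delta$. It then obtains $X_{\mathcal U}\delta$ and updates $Xw$. The costs are those of Theorem 1 with $d$ replaced by $\tau q$. ∎

### 6.2 A Corrupt Majority

Tang et al. [4] apply Freivalds' test [20] to each reply. Our replies are products with fixed matrices, so their technique applies unchanged.

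**Theorem 4.** *Suppose that the master may keep a random key that is hidden from the adversary. Then Theorem 1 holds with $q=m-t-s\ge1$, for a scheme that is correct in all iterations with probability 1. The key consists of $m(n+d)+(\alpha n+\beta d)/q$ numbers and is prepared in time $O(g\frac mq nd)$. The master takes additional time $O(m(n+d))$ per gradient.*

*Proof.* At encoding time, the master draws standard Gaussian vectors $\rho\in\mathbb R^{\alpha n/q}$ and $\rho'\in\mathbb R^{\beta d/q}$. It keeps them, together with $\rho^TW_i$ and $\rho'^TW_i'$ for every $i$.

It accepts a first-round reply $c$ from worker $i$ if $\rho^Tc=(\rho^TW_i)w$, and it tests second-round replies in the same way. Rejected replies are treated as erasures.

Consider the ideal execution in which exactly the wrong replies are rejected. At least $q$ replies remain in each round, so decoding succeeds by Lemma 1. This execution is independent of $(\rho,\rho')$ and contains countably many wrong replies. Each of them would pass the test with probability 0, and correct replies always pass. So the real execution equals the ideal one almost surely. ∎

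This storage is also asymptotically optimal, in the following sense. Consider any keyed scheme that, for some value of its random coins, is regular and is correct whenever the $t+s$ faulty workers simply stay silent. With those coins fixed, it has a sufficient set of $m-t-s$ workers. Theorem 2 then gives the matching bound, provided the key has size $o(nd)$. Our key has this size when $m=o(\min\{n,d\})$.

For $t=m/3$ and $s=0$, the scheme of [1] stores $6nd$ numbers, and adding verification to it gives $3nd$. Theorem 4 with $\alpha=\beta=2$ stores $2nd$, with replies exactly as long as those of [1]. As $\alpha+\beta$ grows, its storage tends to $1.5\,nd$.

## References

[1] D. Data, L. Song, S. Diggavi. Data encoding for Byzantine-resilient distributed optimization. arXiv:1907.02664, 2019.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, K. Ramchandran. Speeding up distributed machine learning using codes. *IEEE Trans. Inf. Theory*, 2018. arXiv:1512.02673.

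[3] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, S. Avestimehr. Lagrange coded computing: Optimal design for resiliency, security, and privacy. *AISTATS*, 2019.

[4] T. Tang, R. E. Ali, H. Hashemi, T. Gangwani, S. Avestimehr, M. Annavaram. Adaptive verifiable coded computing: Towards fast, secure and private distributed machine learning. *IPDPS*, 2022. arXiv:2107.12958.

[5] S. Dutta, Z. Bai, H. Jeong, T. M. Low, P. Grover. A unified coded deep neural network training strategy based on generalized PolyDot codes for matrix multiplication. arXiv:1811.10751, 2018.

[6] S. Dutta, Z. Bai, T. M. Low, P. Grover. CodeNet: Training large scale neural networks in presence of soft-errors. arXiv:1903.01042, 2019.

[7] Y. Yang, M. Interlandi, P. Grover, S. Kar, S. Amizadeh, M. Weimer. Coded elastic computing. arXiv:1812.06411, 2018.

[8] R. K. Maity, A. S. Rawat, A. Mazumdar. Robust gradient descent via moment encoding with LDPC codes. arXiv:1805.08327, 2018.

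[9] L. Chen, H. Wang, Z. Charles, D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. *ICML*, 2018.

[10] C. Hofmeister, L. Maßny, E. Yaakobi, R. Bitar. Byzantine-resilient gradient coding through local gradient computations. arXiv:2401.02380, 2024.

[11] A. Fazeli, A. Vardy, E. Yaakobi. Codes for distributed PIR with low storage overhead. *ISIT*, 2015.

[12] M. A. Maddah-Ali, U. Niesen. Fundamental limits of caching. *IEEE Trans. Inf. Theory*, 2014.

[13] S. Li, M. A. Maddah-Ali, Q. Yu, A. S. Avestimehr. A fundamental tradeoff between computation and communication in distributed computing. *IEEE Trans. Inf. Theory*, 2018.

[14] V. Pan. How can we speed up matrix multiplication? *SIAM Review*, 1984.

[15] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

[16] G. Faltings, G. Wüstholz. Diophantine approximations on projective spaces. *Invent. Math.*, 1994.

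[17] S. Gao. A new algorithm for decoding Reed–Solomon codes. In *Communications, Information and Network Security*, 2003.

[18] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[19] G. H. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

[20] R. Freivalds. Probabilistic machines can use less running time. *IFIP Congress*, 1977.
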